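# A Short Proof of the Prediction Error Bound for Sparse Group Lasso Convex Clustering

Claude

*Autonomous unpublished manuscript*

Convex clustering with a sparse group lasso penalty groups observations while shrinking features. Its main statistical guarantee, due to Chen, Kong, and Li, is a finite sample bound on the prediction error. Bounds of this kind are usually derived from a singular value decomposition, the Hanson–Wright inequality, and a further tail estimate for the sparsity penalty. In this paper, we give a proof that needs none of the three. It treats all fusion norms at once, has explicit constants, and removes one term from the error and one from the failure probability. We also show that the accompanying feature screening statements need an extra hypothesis, which we supply.

## 1. Introduction

Convex clustering (CC) assigns a centroid to each observation and penalizes the differences between centroids [1–3]. For data with many noninformative features, Chen, Kong, and Li [4] proposed sparse group lasso convex clustering (SGLCC). With the uniform fusion weights assumed in their theory, the model is

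$$\min_{X\in\mathbb R^{n\times p}}\ \frac12\|X-A\|_F^2+g(X),\tag{1}$$

where

$$g(X)=\gamma_1Q(X)+\gamma_2\sum_{j=1}^p\Big[(1-\alpha)u_j\|X_{\cdot j}\|_2+\alpha\|X_{\cdot j}\|_1\Big],\qquad Q(X)=\sum_{i<k}\|X_{i\cdot}-X_{k\cdot}\|_q.$$

Here $A$ holds $n\ge2$ observations of $p$ features, $\gamma_1,\gamma_2\ge0$ and $\alpha\in[0,1]$ are tuning parameters, and $u_j\ge0$ are feature weights. The case $\gamma_2=0$ is CC, and the case $\alpha=0$ is sparse convex clustering (SCC). The main result of [4] bounds the prediction error of the minimizer $\widehat X$. It appears there as Theorem 1 for $q=1$ and as Theorem 2 for $q=2$.

This type of bound was obtained for CC by Tan and Witten [5] and extended to SCC by Wang et al. [6]. Their method changes coordinates through a singular value decomposition of the difference operator, and then concentrates a quadratic form around its mean by the Hanson–Wright inequality [7]. The same decomposition appears in later work, e.g., [8]. In [6], the sparsity penalty costs a third exceptional probability and an additional error term. The bound of [4] has the same structure; its proof is in a separate supplementary file, which we have not consulted. More recently, Rosen and Xu [9] treated CC on general connected graphs and allowed a smaller $\gamma_1$ on the complete graph. Their model has no sparsity penalty.

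The argument closest to ours is that of Hütter and Rigollet [10] for scalar total variation denoising with Gaussian noise. From it we take the use of first-order optimality, together with a splitting of the noise along the kernel of the difference operator. Identity (2) below is classical and is used in [5, 10]. Estimate (5) is the scalar case of a standard Gaussian linearization, see, e.g., [11]. Thus the ingredients are known, and our point is that they suffice for the full SGLCC bound.

Our contributions are the following.

(1) We prove Theorems 1 and 2 of [4] by one short argument. It uses no change of coordinates or concentration theorem for quadratic forms, and it handles the sparsity penalty deterministically.

(2) The resulting bound is slightly stronger. It holds for every $q\in[1,\infty]$, simultaneously over all admissible tuning parameters and feature weights.

(3) The same identity gives a corrected form of the feature screening results in [4].

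Section 2 records three elementary facts. Section 3 states the results and proves the main bound, and Section 4 concludes. The Supplementary Materials prove two complements, neither of which is used in the main proof.

## 2. Preliminaries

We write $X_{i\cdot}$ and $X_{\cdot j}$ for the rows and columns of $X$, and $\langle\cdot,\cdot\rangle$ for the Frobenius inner product. The matrix $\overline X=n^{-1}1_n1_n^TX$ replaces every entry by the mean of its column. Let $\Theta=\{(i,k):1\le i<k\le n\}$, and let $H$ have rows $H_{\ell\cdot}=(e_i-e_k)^T$ for $\ell=(i,k)\in\Theta$. Then $Q(X)=\sum_\ell\|H_{\ell\cdot}X\|_q$, which equals $\|\mathrm{vec}(HX)\|_1$ when $q=1$. Let $1/q+1/q^*=1$.

*Pairwise differences.* Since $H^TH=nI_n-1_n1_n^T$, we have

$$\langle Y-\overline Y,X\rangle=\frac1n\sum_{\ell\in\Theta}\langle H_{\ell\cdot}Y,H_{\ell\cdot}X\rangle\le\frac1n\max_{\ell}\|H_{\ell\cdot}Y\|_{q^*}\,Q(X),\tag{2}$$

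where the last step is Hölder's inequality.

*Optimality.* For every $X$,

$$\langle A-\widehat X,\,X-\widehat X\rangle\le g(X)-g(\widehat X).\tag{3}$$

To see this, compare the objective at $\widehat X$ and at $\widehat X+h(X-\widehat X)$, use the convexity of $g$, divide by $h$, and let $h\downarrow0$.

*Sub-Gaussian variables.* A centered variable $Z$ is sub-Gaussian with variance factor $v$ if $\mathbb Ee^{\lambda Z}\le e^{\lambda^2v/2}$ for all real $\lambda$ [12]. Variance factors add over independent sums. Markov's inequality with $\lambda=\pm x/v$ gives

$$P(|Z|>x)\le2e^{-x^2/(2v)},\qquad x\ge0.\tag{4}$$

If $G$ is standard normal and independent of $Z$, then integrating in the two possible orders gives

$$\mathbb Ee^{Z^2/(4v)}=\mathbb Ee^{GZ/\sqrt{2v}}\le\mathbb Ee^{G^2/4}=\sqrt2.\tag{5}$$

## 3. Statistical Properties

We work under the noise condition of [4].

**A1:** $A=X^*+W$, where $X^*$ is the mean matrix and the entries of $W$ are independent, centered, and sub-Gaussian with variance factor $\delta^2>0$.

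The papers [4–6] call $\delta^2$ the variance, and [5] refers to [12] for sub-Gaussian variables. Proposition 1 covers the other possible reading, in which $\delta^2$ is the actual variance and the variance factor may be larger. Throughout, we put

$$m=p|\Theta|,\qquad t=\sqrt{p\log(np)},\qquad\beta=\gamma_2(1-\alpha),\qquad\gamma_0=2\delta\,p^{1/q^*}\sqrt{\frac{\log m}{n}},\qquad Z_j=\frac1{\sqrt n}\sum_{i=1}^nW_{ij}.$$

For $q=1$ and $q=2$, the number $\gamma_0$ is exactly the lower bound that [4] imposes on $\gamma_1$.

### 3.1. Bounds for Prediction Error

**Theorem 1.** *Assume A1 and let $q\in[1,\infty]$. With probability at least $1-e^{-t/2}-2/m$, the solution of (1) satisfies*

$$(1-\beta)\|\widehat X-X^*\|_F^2\le2(\gamma_0+\gamma_1)Q(X^*)+2\gamma_2\alpha\|\mathrm{vec}(X^*)\|_1+2\delta^2(p+t)+\beta\|u\|_2^2\tag{6}$$

*simultaneously for all $\gamma_1\ge\gamma_0$, $\gamma_2\ge0$, $\alpha\in[0,1]$, and $u\in[0,\infty)^p$.*

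*Proof.* (a) *The noise.* We claim that, with the stated probability,

$$\max_\ell\|H_{\ell\cdot}W\|_{q^*}\le n\gamma_0\qquad\text{and}\qquad\|\overline W\|_F^2\le2\delta^2(p+t).\tag{7}$$

Each of the $m$ entries of $HW$ has variance factor $2\delta^2$. By (4), all of them are at most $2\delta\sqrt{n\log m}$ in absolute value, except with probability at most $2m^{1-n}\le2/m$. This gives the first inequality.

Next, $\|\overline W\|_F^2=\sum_jZ_j^2$, and the $Z_j$ are independent with variance factor $\delta^2$. By (5) and Markov's inequality, the second inequality fails with probability at most $2^{p/2}e^{-(p+t)/2}\le e^{-t/2}$.

(b) *The error.* Assume (7) and put $\Delta=\widehat X-X^*$. Taking $X=X^*$ in (3) gives

$$\|\Delta\|_F^2\le\langle W,\Delta\rangle+g(X^*)-g(\widehat X).$$

By (2), (7), and the triangle inequality,

$$\begin{aligned}\langle W,\Delta\rangle&\le\langle\overline W,\Delta\rangle+\gamma_0Q(X^*)+\gamma_0Q(\widehat X),\\ g(X^*)-g(\widehat X)&\le\gamma_1Q(X^*)-\gamma_1Q(\widehat X)+\gamma_2\alpha\|\mathrm{vec}(X^*)\|_1+\beta\sum_ju_j\|\Delta_{\cdot j}\|_2.\end{aligned}$$

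Add these two bounds and discard $(\gamma_0-\gamma_1)Q(\widehat X)\le0$. Applying $2ab\le a^2+b^2$ to the two terms containing $\Delta$ yields

$$2\|\Delta\|_F^2\le2(\gamma_0+\gamma_1)Q(X^*)+2\gamma_2\alpha\|\mathrm{vec}(X^*)\|_1+\|\overline W\|_F^2+\|\Delta\|_F^2+\beta\|u\|_2^2+\beta\|\Delta\|_F^2.$$

Rearranging and using the second part of (7) proves (6). ∎

The next corollary is Theorem 1 of [4] when $q=1$ and Theorem 2 of [4] when $q=2$.

**Corollary 1.** *Assume A1 and $\gamma_1\ge\gamma_0$. There are positive constants $b_1,b_2$ such that, with probability at least $1-c_4$,*

$$\frac{c_1}{np}\|\widehat X-X^*\|_F^2\le\frac{4\gamma_1}{np}Q(X^*)+\frac{2\gamma_2\alpha}{np}\|\mathrm{vec}(X^*)\|_1+c_2+c_3,$$

*where*

$$c_1=1-\beta,\qquad c_2=2\delta^2\left[\frac1n+\sqrt{\frac{\log(np)}{n^2p}}\right]+\frac2{\sqrt{np}},\qquad c_3=\frac{\beta\|u\|_2^2}{np},$$

$$c_4=\exp\{-\min(b_1\log(np),\,b_2t)\}+\frac{(\beta\|u\|_1+\gamma_2\alpha)^2\delta^2}{np}+\frac2m.$$

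*Proof.* Divide (6) by $np$ and use $\gamma_0\le\gamma_1$. With $b_2=1/2$ and any $b_1>0$, we have $c_4\ge e^{-t/2}+2/m$. ∎

*Remark 1*

(1) The proof is short for two reasons. First, the column means of $\widehat X$ are never solved for, so the sparsity penalty is never paired with the noise. Second, (3) puts the coefficient one on $\|\overline W\|_F^2$, whose mean is at most $\delta^2p$, while the target allows $2\delta^2p$. A single exponential moment therefore suffices in place of concentration around the mean.

(2) The term $2/\sqrt{np}$ in $c_2$ and the middle term of $c_4$ are unnecessary. Since (7) involves only $W$, Theorem 1 also applies to feature weights computed from the data.

(3) If $\gamma_1\ge2\gamma_0$, then $2(\gamma_0+\gamma_1)\le3\gamma_1$. Under A1, Theorem 1 thus also recovers Lemmas 6 and 7 of [5] and Theorem 1 of [6].

The conclusion does not depend on how the word "variance" is read.

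**Proposition 1.** *Suppose instead that the entries of $W$ are independent and centered, with variance $\delta^2$ and variance factor $K\delta^2$ for some $K\ge1$. Then Corollary 1 holds with the same $\gamma_0$, and with $b_1,b_2$ depending only on $K$.*

### 3.2. Feature Screening Consistency

Inequality (2) also determines when a noninformative feature is removed.

**Proposition 2.** *Assume A1 with $\delta$ fixed. Let the tuning parameters and weights be nonrandom, with $\gamma_1\ge\gamma_0$. Suppose that either $q=1$, or $q=2$ and $\gamma_1Q(X^*)=o(np)$. If $X^*_{\cdot j}=0$, then, as $n,p\to\infty$,*

$$P(\widehat X_{\cdot j}=0)=P(|Z_j|\le\lambda_j)+o(1),\qquad\text{where }\lambda_j=\beta u_j+\gamma_2\alpha\sqrt n.$$

By (4), the condition $\lambda_j\to\infty$ is sufficient for $P(\widehat X_{\cdot j}=0)\to1$. For $N(0,\delta^2)$ noise it is also necessary.

Theorems 3 and 4 of [4] assert this limit without a positive lower bound on the sparsity penalty, and they do not hold as stated. For example, take Gaussian noise, $\gamma_1=\gamma_0$, $\alpha=0$, $\gamma_2=1/2$, and $u_j=p^{-2}$. Let $X^*$ have a single nonzero entry, equal to one. Their hypotheses are satisfied, but $\lambda_j\to0$, so the probability tends to zero. Adding the hypothesis $\lambda_j\to\infty$ repairs both statements. It holds, for instance, whenever $\gamma_2\alpha$ is bounded away from zero.

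## 4. Conclusion

The prediction error bound for SGLCC follows from first-order optimality, an identity for pairwise differences, and two scalar sub-Gaussian estimates. The argument covers all $\ell_q$ fusion norms and gives explicit constants, uniformly over the admissible tuning parameters. The same identity shows how large the sparsity penalty must be to remove a noninformative feature.

## Supplementary Materials

*Proof of Proposition 1.* We may assume $m\ge2$, since otherwise $c_4>1$. Let $T_{ij}=W_{ij}$ if $|W_{ij}|>\delta\sqrt{n\log m}$, and let $T_{ij}=0$ otherwise. The matrix $W-T$ always satisfies the first inequality in (7). Applying (2) to it, we see that step (b) goes through with $\overline W$ replaced by $R=\overline W+(T-\overline T)$. By orthogonality, $\|R\|_F^2\le\|\overline W\|_F^2+\|T\|_F^2$. Hence (6) holds whenever

$$\|\overline W\|_F^2\le\delta^2(3p/2+2t)\qquad\text{and}\qquad\|T\|_F^2\le\delta^2p/2.\tag{8}$$

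Put $\theta=1/(4K)$ and $x_j=\theta Z_j^2/\delta^2$. Then $\mathbb Ex_j=\theta$, and $\mathbb Ee^{x_j}\le\sqrt2$ by (5). Comparing power series gives $e^{\theta x}\le1+\theta x+\theta^2(e^x-1)$ for $x\ge0$, so $\mathbb Ee^{\theta x_j}\le e^{3\theta^2/2}$. By independence and Markov's inequality, the first part of (8) fails with probability at most $e^{-2\theta^2t}$.

Next, apply $x\,\mathbf 1\{x>a\}\le e^{x-a/2}$ with $x=\theta W_{ij}^2/\delta^2$ and $a=\theta n\log m$. Together with (5), this gives $\mathbb ET_{ij}^2\le6K\delta^2m^{-\theta n/2}$. Since $n\ge2$ and $m\ge\max(2,np/2)$, Markov's inequality shows that the second part of (8) fails with probability at most

$$12Kn\,m^{-\theta n/2}\le12Kn\,2^{-\theta n/4}(np/2)^{-\theta/2}\le C_K(np)^{-\theta/2},$$

where $C_K$ depends only on $K$.

Let $L=\min(\log(np),t)$, which tends to infinity with $np$. Since $\theta/2\ge2\theta^2$, the total failure probability is at most $(1+C_K)e^{-2\theta^2L}$. This is at most $e^{-\theta^2L}$ outside a finite set of pairs $(n,p)$ determined by $K$. Choose $b\in(0,\theta^2]$ so small that $e^{-bL}+2/m\ge1$ on that finite set. With $b_1=b_2=b$, the failure probability is at most $c_4$ for all $(n,p)$. ∎

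*Proof of Proposition 2.* Suppose first that

$$\max_\ell\|H_{\ell\cdot}A\|_{q^*}\le n\gamma_1.\tag{9}$$

For CC, this is the sufficient condition for complete fusion noted after Lemma 5 of [5]. By (2), every $X$ satisfies

$$\tfrac12\|X-A\|_F^2-\tfrac12\|\overline X-A\|_F^2=\tfrac12\|X-\overline X\|_F^2-\langle A-\overline A,X\rangle\ge\tfrac12\|X-\overline X\|_F^2-\gamma_1Q(X).$$

Moreover, $Q(\overline X)=0$, and averaging increases neither the $\ell_1$ norm nor the $\ell_2$ norm of a column. Hence $\overline X$ has a strictly smaller objective value than $X$ unless $X=\overline X$. It follows that $\widehat X$ has constant columns. Write $\widehat X_{\cdot j}=x1_n/\sqrt n$. Since $A_{\cdot j}=W_{\cdot j}$, the scalar $x$ minimizes $\frac12(x-Z_j)^2+\lambda_j|x|$. Thus $x=0$ exactly when $|Z_j|\le\lambda_j$.

It remains to justify (9). By (4), all entries of $HW$ are at most $\delta\sqrt{n\log m}$ in absolute value, except with probability at most $2m^{1-n/4}=o(1)$. On this event, $\max_\ell\|H_{\ell\cdot}W\|_{q^*}\le n\gamma_1/2$.

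For $q=1$, problem (1) separates over columns. The one-column problem with data $W_{\cdot j}$ satisfies (9) on this event, which suffices.

For $q=2$, the triangle inequality through each of the other $n-2$ rows gives $(n-1)\|H_{\ell\cdot}X^*\|_2\le Q(X^*)$ for every $\ell$. Since $\gamma_1^2\ge4\delta^2p\log m/n$,

$$\frac{\max_\ell\|H_{\ell\cdot}X^*\|_2}{n\gamma_1}\le\frac{\gamma_1Q(X^*)}{np}\cdot\frac{p}{(n-1)\gamma_1^2}\longrightarrow0.$$

Therefore (9) holds with probability tending to one. ∎
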